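# The Bias–Variance Frontier of One-Query Gradient Estimates for Meta Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based meta reinforcement learning (meta-RL) differentiates the expected value of a function of an average of $N$ samples. The score function (SF) estimate of this gradient is unbiased with variance $\Theta(N)$, and the linearized score function (LSF) estimate is biased with variance $\mathcal O(1/N)$. Both query the function at a single point. We determine what a single query can achieve in the worst case. (1) An estimate that queries the sample average itself has bias $\Omega(1/N)$ or variance $\Omega(N)$. (2) Randomly reweighting the samples before the query gives variance $v$ and bias $\mathcal O(1/(N^2v))$. No one-query estimate does better when $1/N\lesssim v\lesssim 1/\sqrt N$. (3) Reweighting at most $\sqrt N$ samples gives an exactly unbiased estimate for the additive Monte-Carlo objective with variance $\mathcal O(\log N/\sqrt N)$, which is optimal up to the logarithm. (4) The first two results also hold for the full meta-RL gradient, with lower bounds on small Markov decision processes.

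## 1 Introduction

In gradient-based meta-RL, an agent collects $N$ trajectories, takes a policy gradient (PG) step, and is scored by the value of the adapted policy (Finn et al., 2017; Al-Shedivat et al., 2017). The meta-gradient must account for the effect of the initial policy on the distribution of those trajectories. This is the hard part to estimate.

Tang (2021) isolated the difficulty in the *$N$-sample additive Monte-Carlo (MC) objective* $\mathbb E[f(\bar\phi_N)]$, where $\bar\phi_N$ is an average of i.i.d. features. That work shows that the SF estimate has variance $\Theta(N)$. It introduces the LSF estimate, with variance $\mathcal O(1/N)$ and bias $\mathcal O(1/\sqrt N)$, and observes that practical algorithms implement variants of it.

**Motivation.** SF and LSF are two points in the bias–variance plane, a factor $N^2$ apart in variance. Each evaluates $f$ at only one point, which in meta-RL means rolling out one adapted policy per task. At this cost, what is the least bias compatible with a given variance? How much variance does it take to remove the bias entirely?

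**Our focus.** We study model-free estimates that see the $N$ samples, query the value and gradient of $f$ at one point of their choice, and combine the answers linearly. For the additive MC objective with three bounded derivatives, we obtain the following frontier.

| Variance budget | Least worst-case bias |
|---|---|
| $v\le 1/(8N)$ | $\Theta(1)$ |
| $12/N\le v\le c/\sqrt N$ | $\Theta\big(1/(N^2v)\big)$ |
| $v\ge C\log N/\sqrt N$ | $0$ |

**Summary of this work.**

- **The query point matters.** If the query is made at $\bar\phi_N$, improving the order of the LSF bias costs the full SF variance (see Sec 3).
- **New estimates.** Small random changes to the sample weights avoid this obstruction. We give a family of low-bias estimates and an exactly unbiased one, with dimension-free guarantees (see Sec 4).
- **Matching lower bounds.** The first family is optimal up to constants, and the unbiased estimate is optimal up to a logarithm (see Sec 6).
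- **Consequences for meta-RL.** The product of bias and variance has optimal order $N^{-2}$ for the full meta-gradient as well, over the same range of variances (see Sec 6).

Notation is collected in Appendix A and proofs in Appendix B.

## 2 Background

### 2.1 $N$-sample Additive Monte-Carlo Objective

Let $X_1,\dots,X_N\sim p_\theta$ be i.i.d., with $\theta\in\mathbb R^D$. Each sample has a feature $\phi_i\in\mathbb R^h$ and a score $u_i=\nabla_\theta\log p_\theta(X_i)$, so that $\mathbb E u_i=0$. Write $\bar\phi_N=\frac1N\sum_i\phi_i$ and $S=\sum_i u_i$.

In the *generalized* objective the features also depend on $\theta$, with derivatives $A_i\in\mathbb R^{D\times h}$ whose average is $\bar A_N$. The gradient of $\mathbb E[f(\bar\phi_N)]$ is

$$J(f)=\underbrace{\mathbb E\big[S f(\bar\phi_N)\big]}_{\text{term (i)}}+\underbrace{\mathbb E\big[\bar A_N\nabla f(\bar\phi_N)\big]}_{\text{term (ii)}}.\tag{1}$$

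Unless we say otherwise, $A_i=0$. The two standard estimates are then

$$\hat J_{\rm SF}=S f(\bar\phi_N),\qquad \hat J_{\rm LSF}=\Big(\frac1N\sum_{i=1}^N u_i\phi_i^T\Big)\nabla f(\bar\phi_N).$$

### 2.2 Meta Reinforcement Learning

Fix a task with return $R(\tau)$ and value function $V$, and an inner step size $\eta>0$. The samples are trajectories $\tau_i\sim p_\theta$, with returns $R_i$. The objective is $\mathbb E[V(\theta+\frac\eta N\sum_i R_iu_i)]$. Its gradient has the form (1), with

$$\phi_i=R_iu_i,\qquad A_i=\eta^{-1}I+R_i\nabla_\theta^2\log p_\theta(\tau_i),\qquad f(z)=V(\theta+\eta z).$$

## 3 One-Query Gradient Estimates

### 3.1 The Class of Estimates

Let $\mathcal P$ be the set of laws of $(\phi,u)$ with $|\phi|,|u|\le1$ and $\mathbb Eu=0$. Every $P\in\mathcal P$ arises from a parametric family, namely $(1+\theta^Tu)P$ at $\theta=0$.

For $\rho\in[1,\infty]$, let $\mathcal F_\rho$ be the set of $C^2$ functions with $|f(0)|\le1$, $|\nabla f|\le1$ and $\|\nabla^2f\|_{\rm op}\le1$, whose Hessian is $\rho$-Lipschitz in operator norm. Up to scaling, $\rho=1$ is the smoothness assumed by Tang (2021).

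**Definition 3.1.** A *one-query estimate* computes $(Z,w,W)\in\mathbb R^h\times\mathbb R^D\times\mathbb R^{D\times h}$ from the $N$ samples and an independent random seed, and returns
$$\hat J(f)=wf(Z)+W\nabla f(Z).$$
It is *unperturbed* if $Z=\bar\phi_N$. Its *bias* and *variance* are the suprema of $|\mathbb E\hat J(f)-J(f)|$ and $\mathbb V[\hat J(f)]$ over $\mathcal P\times\mathcal F_\rho$.

Linearity is what allows $f(Z)$ and $\nabla f(Z)$ to be replaced by noisy rollout estimates without changing the mean.

### 3.2 Limits of Unperturbed Estimates

SF and LSF are both unperturbed. A leave-one-out baseline shows where the bias of LSF comes from.

**Lemma 3.2.** For $f\in\mathcal F_\infty$,
$$\mathbb E[Sf(\bar\phi_N)]=\mathbb E\Big[u_1\phi_1^T\int_{-1}^0\nabla f(\bar\phi_N+t\phi_1/N)\,dt\Big].\tag{2}$$
The LSF estimate has bias at most $1/(2N)$ and variance at most $4/N$.

LSF replaces the integral in (2) by its value at the endpoint $t=0$. No choice of the weights $w,W$ repairs this cheaply.

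**Theorem 3.3.** Let $h,D\ge4$ and $N\ge N_0$. For every $\rho$, an unperturbed estimate with bias at most $c/N$ has variance at least $cN$.

## 4 Reweighted Gradient Estimates

Identity (2) asks for the gradient along a different segment for each sample. We reach all the segments with one query by perturbing many sample weights at once.

### 4.1 Reweighted LSF Gradient Estimate

Let $\sigma\in(0,1]$ and let $\varepsilon_i$ be independent uniform signs. The *reweighted LSF* (RLSF) estimate is

$$Z=\frac1N\sum_{i=1}^N(1+\sigma\varepsilon_i)\phi_i,\qquad 
\hat J_{\rm RLSF}=\Big[\bar A_N+\frac1N\sum_{i=1}^N\Big(1-\frac{\varepsilon_i}{2\sigma}\Big)u_i\phi_i^T\Big]\nabla f(Z).\tag{3}$$

**Derivation of the estimate.** Averaging over $\varepsilon_1$ extrapolates the integrand of (2) from $t=\pm\sigma$ to the midpoint $t=-1/2$. A smaller $\sigma$ disturbs the other samples' terms less, but needs larger extrapolation weights.

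**Proposition 4.1.** Suppose $|\phi_i|,|u_i|\le1$, $|A_i|\le a$ and $f\in\mathcal F_\rho$. Then
$$|\mathbb E\hat J_{\rm RLSF}-J(f)|\le\rho\Big(\frac{(1+a)\sigma^2}{2N}+\frac1{N^2}\Big),\qquad 
\mathbb V[\hat J_{\rm RLSF}]\le\frac{6(1+a)^2}{N}+\frac1{2N\sigma^2}.$$

### 4.2 Telescoped LSF Gradient Estimate

Let $N\ge4$ and $K=\lfloor\sqrt N\rfloor$. Draw $k$ uniformly from $\{1,\dots,K\}$, and draw $U_1,U_2,\dots$ independently and uniformly from $[-1,1]$. Define

$$Z_k=\bar\phi_N+\frac1N\sum_{i\le k}U_i\phi_i,\qquad \hat H_k=\frac2k\sum_{i\le k}\mathbf 1\{U_i<0\}\,u_i\phi_i^T,$$

$$\hat C_k=\Big(\frac1{N-k}\sum_{j>k}u_j\Big)\Big(\frac1k\sum_{i\le k}(\operatorname{sign}U_i-U_i)\phi_i\Big)^T.$$

The *telescoped LSF* (TLSF) estimate is

$$\hat J_{\rm TLSF}=\big[\hat H_k-(K-k)\hat C_k\big]\nabla f(Z_k).\tag{4}$$

**Derivation of the estimate.** The term $\hat H_k$ samples the integral in (2) exactly for each of the first $k$ samples. It is biased only because the other $k-1$ weights have also moved. The term $\hat C_k$ uses the same gradient to estimate the bias caused by moving one more weight. These increments telescope when we average over $k$.

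**Theorem 4.2.** On $\mathcal P\times\mathcal F_\infty$, the TLSF estimate is unbiased and has variance at most $6(1+\ln K)/K=\mathcal O(\log N/\sqrt N)$.

This improves on the SF variance by a factor of order $N^{3/2}/\log N$. Like LSF, it needs one gradient of $f$ and $\mathcal O(N(h+D))$ further operations.

**Generalized objectives.** In meta-RL, Theorem 4.2 applies to term (i). It does not extend to the sum of both terms for all generalized objectives, because term (ii) needs the gradient at $\bar\phi_N$ exactly.

**Proposition 4.3.** There is a law with $h=D=1$ and $|\phi|,|u|,|A|\le1$ for which every one-query estimate that is unbiased on $\mathcal F_1$ has worst-case variance at least $c$, for every $N$.

## 5 Discussion on Prior Work

**Meta-gradient estimates.** The unbiased estimates of Al-Shedivat et al. (2017) and Fallah et al. (2020) are SF estimates. Work on Hessian estimation changes the matrix $W$ (Foerster et al., 2018; Rothfuss et al., 2018). Vuorio et al. (2022) trace an empirical bias–variance frontier, in part by rescaling $w$. These estimates all evaluate the exact adapted policy, which is the setting of Theorem 3.3. Feng et al. (2022) bound the compositional bias by $\mathcal O(N^{-1/2})$, relative to the objective with exact inner gradients. We know of no earlier lower bound over all one-query estimates for these objectives.

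**Single-evaluation estimates for discrete variables.** The closest construction is that of Andriyash et al. (2018). They write a finite difference as an integral of gradients and relax a random subset of variables. Their estimate is unbiased for one variable and biased for several. Our $\hat H_k$ is this device, and $\hat C_k$ removes the bias they identify. Shekhovtsov (2021) analyzes the bias and variance of particular single-evaluation estimates. Sornwanee (2026) constructs unbiased estimates from one function value.

**Other borrowed ideas.** Leave-one-out baselines for multi-sample objectives are due to Mnih and Rezende (2016); see also Daudel et al. (2026). The random signs in (3) resemble one-measurement simultaneous perturbation (Spall, 1997) and the wild bootstrap (Wu, 1986). Randomized telescoping is a standard debiasing tool (Rhee and Glynn, 2015).

**More than one query.** The frontier is specific to one query. By (2), LSF becomes unbiased if we add $u_1\phi_1^T[\nabla f(\bar\phi_N-U\phi_1/N)-\nabla f(\bar\phi_N)]$ with $U$ uniform on $[0,1]$, a term of norm at most $1/N$. Off-policy evaluation at other parameters, and baselines fitted to earlier evaluations, likewise fall outside our class. One-point and two-point feedback are also treated separately in bandit optimization (Agarwal et al., 2010).

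**Lower bounds.** Derumigny and Schmidt-Hieber (2023) bound variance in terms of bias in statistical models, and Lam et al. (2020) study minimax finite differences under evaluation noise. In our problem the query is noiseless, and the samples suffice for zero bias with variance $\mathcal O(1/N)$. The proof must therefore use the fact that all information about $f$ comes from one point. It combines likelihood ratios, as in Barankin (1949), with a vector field familiar from proofs of Hardy's inequality.

## 6 Optimality of the Reweighted Gradient Estimates

### 6.1 Full Algorithm and Key Assumptions

**Algorithm 1: RLSF meta-gradient for one task**

1. Sample $N$ trajectories under $\theta$, and $N$ uniform signs $\varepsilon_i$.
2. Adapt to $\tilde\theta=\theta+\frac\eta N\sum_i(1+\sigma\varepsilon_i)R_iu_i$.
3. Compute a PG estimate $\hat\nabla V(\tilde\theta)$ from $M$ trajectories under $\tilde\theta$.
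4. Return
$$\Big(I+\frac\eta N\sum_iR_i\Big[\nabla_\theta^2\log p_\theta(\tau_i)+\Big(1-\frac{\varepsilon_i}{2\sigma}\Big)u_iu_i^T\Big]\Big)\hat\nabla V(\tilde\theta).$$

We use the assumptions of Tang (2021).

**Assumption 6.1.** The horizon, the rewards, $\nabla_\theta\log\pi_\theta$, $\nabla^2_\theta\log\pi_\theta$ and $\nabla^3V$ are bounded.

**Corollary 6.2.** Under Assumption 6.1, for $N^{-1/2}\le\sigma\le1$, Algorithm 1 has bias $\mathcal O(\sigma^2/N)$ and variance $\mathcal O(1/(N\sigma^2)+1/M)$.

For $M\le N$, the choice $\sigma^2=M/N$ keeps the $\mathcal O(1/M)$ variance bound of LSF and has bias $\mathcal O(M/N^2)$.

### 6.2 Performance Guarantee

Let $B_N(v)$ be the infimum of the bias over all one-query estimates with variance at most $v$.

**Theorem 6.3.** Let $h,D\ge4$, $\rho\in[1,\infty]$ and $N\ge N_0$.

(a) If $v\le1/(8N)$, then $1/4\le B_N(v)\le1$.

(b) If $12/N\le v\le c/\sqrt N$, then
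$$c\,\min\Big\{\frac1N,\frac{\rho}{N^2v}\Big\}\le B_N(v)\le\frac32\min\Big\{\frac1N,\frac{\rho}{N^2v}\Big\}.$$

(c) If $v\ge6(1+\ln K)/K$, then $B_N(v)=0$.

For $\rho=1$, the least bias falls from order $1/N$ to order $N^{-3/2}$ along a hyperbola, and then drops to zero. For $\rho=\infty$, it stays at the LSF level $1/N$ until the variance reaches order $N^{-1/2}$. In both cases LSF has the optimal order of bias among estimates with variance $\mathcal O(1/N)$.

**Averaging.** The frontier matters when estimates are averaged, because bias does not average out. Take $\rho=1$ and the mean of $T$ independent copies of one estimate. For $N\le T\le N^{5/2}$, Theorem 6.3 gives a best worst-case mean squared error of $\Theta(N^{-4/3}T^{-2/3})$. For larger $T$ the best error is $1/(\sqrt N\,T)$ up to a logarithm. By Theorem 3.3, unperturbed estimates stay at $\Omega(N^{-2})$ until $T$ reaches order $N^3$.

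The variance threshold for exact unbiasedness does not depend on linearity.

**Proposition 6.4.** Let $h,D\ge4$ and $N\ge N_0$. Allow the output to be any measurable function of the samples, the seed, $f(Z)$ and $\nabla f(Z)$. If it is unbiased on $\mathcal P\times\mathcal F_\rho$, its worst-case variance is at least $c/\sqrt N$.

Finally, the lower bounds hold on actual Markov decision processes (MDPs). A *one-query meta-gradient estimate* returns $w\hat V(\tilde\theta)+W\hat\nabla V(\tilde\theta)$, where $\hat V$ and $\hat\nabla V$ are conditionally unbiased. The triple $(\tilde\theta,w,W)$ may depend on the inner trajectories, on all derivatives of the policy at $\theta$, and on a seed.

**Theorem 6.5.** There is a class of single-task meta-RL problems with $D=5$, $\eta=1$ and horizon 3, satisfying Assumption 6.1 with absolute constants, with the following property. Let $N\ge N_0$, and let a one-query meta-gradient estimate have bias at most $b$ and variance at most $v$ on the class.

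(a) If $1/N\le v\le c/\sqrt N$, then $bv\ge c/N^2$.

(b) If $\tilde\theta$ is the exact adapted parameter and $b\le c/N$, then $v\ge cN$.

Algorithm 1 matches (a) up to constants when $M\ge1/v$.

## 7 Conclusion

With one query, variance $\mathcal O(1/N)$ requires bias of order $1/N$, and LSF attains this. Removing the bias for the additive MC objective costs variance near $N^{-1/2}$ if the query point may move, and variance of order $N$ if it may not.

We have not closed the logarithmic gap between Theorem 4.2 and Proposition 6.4. We have also not determined the frontier of the full meta-gradient for variances above $N^{-1/2}$, and we have not tested the new estimates empirically.

## Appendix A: Notations and Useful Inequalities

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the corresponding inner product, and $\mathbb V[Y]=\mathbb E|Y-\mathbb EY|^2$. The positive constants $c,C,N_0$ are absolute, and $c,C$ may change from line to line.

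Let $\mu=\mathbb E\phi$ and $H=\mathbb E[A+u\phi^T]$. Since
$$W\nabla f(Z)-H\nabla f(\mu)=(W-H)\nabla f(Z)+H\big(\nabla f(Z)-\nabla f(\mu)\big),$$
every $f\in\mathcal F_\infty$ satisfies
$$\mathbb V[W\nabla f(Z)]\le2\,\mathbb E|W-H|^2+2|H|^2\,\mathbb E|Z-\mu|^2.\tag{5}$$
If $f\in\mathcal F_\rho$ and $\mathbb E\xi=0$, Taylor's theorem gives
$$|\mathbb E\nabla f(z+\xi)-\nabla f(z)|\le\tfrac\rho2\,\mathbb E|\xi|^2.\tag{6}$$

## Appendix B: Proof

### B.1 Properties of the estimates

**Proof of Lemma 3.2.** The point $\bar\phi_N-\phi_1/N$ is independent of $u_1$, and $\mathbb Eu_1=0$. By symmetry,
$$\mathbb E[Sf(\bar\phi_N)]=N\,\mathbb E\big[u_1\big(f(\bar\phi_N)-f(\bar\phi_N-\phi_1/N)\big)\big],$$
which is (2). The mean of LSF is $\mathbb E[u_1\phi_1^T\nabla f(\bar\phi_N)]$, so its bias is at most $\int_{-1}^0|t|\,dt/N=1/(2N)$. Both expectations in (5) are at most $1/N$, and $|H|\le1$. ∎

**Proof of Proposition 4.1.** Put $Z'=Z-\sigma\varepsilon_1\phi_1/N$, which does not depend on $\varepsilon_1$, and
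$$\psi(t)=\phi_1^T\nabla f(Z'+t\phi_1/N).$$
By symmetry, the part of (3) that estimates term (i) has mean $\mathbb E[u_1(1-\frac{\varepsilon_1}{2\sigma})\psi(\sigma\varepsilon_1)]$.

For an affine $\psi$, both $\mathbb E_{\varepsilon_1}[(1-\frac{\varepsilon_1}{2\sigma})\psi(\sigma\varepsilon_1)]$ and $\int_{-1}^0\psi$ equal $\psi(0)-\psi'(0)/2$. Our $\psi$ differs from its tangent at zero by at most $\rho t^2/(2N^2)$. The two quantities therefore differ by at most
$$\frac{\rho}{2N^2}\Big(\sigma^2+\frac\sigma2+\frac13\Big)\le\frac\rho{N^2}.$$

Given the samples, $Z'-\bar\phi_N$ and $Z-\bar\phi_N$ have mean zero and second moment at most $\sigma^2/N$. By (6), $\mathbb E[u_1\int_{-1}^0\psi]$ is within $\rho\sigma^2/(2N)$ of (2). Also by (6), $\mathbb E[\bar A_N\nabla f(Z)]$ is within $a\rho\sigma^2/(2N)$ of term (ii). This proves the bias bound.

The matrix $W$ in (3) and the point $Z$ are i.i.d. averages with means $H$ and $\mu$. Hence
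$$\mathbb E|W-H|^2\le\frac1N\Big((1+a)^2+\frac1{4\sigma^2}\Big),\qquad \mathbb E|Z-\mu|^2\le\frac2N.$$
Apply (5) with $|H|\le1+a$. ∎

**Proof of Theorem 4.2.** For fixed $0\le k\le K$, put $J_k=N\,\mathbb E[u_Nf(Z_k)]$, so that $J_0=J(f)$. For $k\ge1$, use symmetry among the first $k$ samples and integrate over $U_k$:
$$\mathbb E[\hat H_k\nabla f(Z_k)]=N\,\mathbb E\big[u_k\big(f(Z_{k-1})-f(Z_{k-1}-\phi_k/N)\big)\big]=J_{k-1}.$$
The last step holds because $Z_{k-1}-\phi_k/N$ is independent of $u_k$, and samples $k$ and $N$ enter $Z_{k-1}$ symmetrically.

For $U$ uniform on $[-1,1]$ and $\psi\in C^1$, integration by parts on each half of the interval gives
$$\mathbb E[(\operatorname{sign}U-U)\psi'(U)]=\mathbb E\psi(U)-\psi(0).$$
Take $\psi(t)=Nf(Z_{k-1}+t\phi_k/N)$. By symmetry again,
$$\mathbb E[\hat C_k\nabla f(Z_k)]=\mathbb E\big[u_N(\operatorname{sign}U_k-U_k)\phi_k^T\nabla f(Z_k)\big]=J_k-J_{k-1}.$$
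Therefore
$$\mathbb E\hat J_{\rm TLSF}=\frac1K\sum_{k=1}^K\big[(K-k+1)J_{k-1}-(K-k)J_k\big]=J_0.$$

For the variance, fix $k$. The matrix $\hat H_k$ averages $k$ i.i.d. terms with mean $H$ and second moment at most 2. The two factors of $\hat C_k$ are independent and centered, so $\mathbb E|\hat C_k|^2\le1/(3k(N-k))$. The first factor is independent of $\hat H_k$ and the second factor jointly, so $\hat C_k$ and $\hat H_k$ are uncorrelated. Since $(K-k)^2\le K^2-Kk\le N-k$,
$$\mathbb E|\hat H_k-(K-k)\hat C_k-H|^2\le\frac2k+\frac1{3k}.$$
Also $\mathbb E|Z_k-\mu|^2\le2/N$. Averaging over $k$ and applying (5) bounds the variance by
$$\frac{14(1+\ln K)}{3K}+\frac4N\le\frac{6(1+\ln K)}K.\qquad∎$$

**Proof of Proposition 4.3.** Let $u=\phi$ be a uniform sign and $A=-1$. Then $J(1)=J(z)=0$, so an unbiased estimate with variance $v$ has $\mathbb E[w^2+(W+wZ)^2]\le2v$.

Let $\chi$ be a fixed smooth, compactly supported function equal to 1 on $[-2,2]$, and let $f(z)=\chi(z)\sin(2\pi Nz)/(2\pi N)$. A multiple of $f$ lies in $\mathcal F_1$, so the estimate is unbiased for $f$. At every possible $\bar\phi_N$ we have $f=0$ and $f'=1$, so $J(f)=-1$. On the other hand,
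$$\hat J(f)=w\,\big(f(Z)-Zf'(Z)\big)+(W+wZ)f'(Z),$$
and $f-zf'$ and $f'$ are bounded uniformly in $N$. Thus $1\le C\sqrt v$. ∎

**Proof of Corollary 6.2.** Under Assumption 6.1, the quantities $\phi_i,u_i,A_i$ of Sec 2.2 are bounded, as are $f$ and its first three derivatives. After rescaling, Proposition 4.1 covers Algorithm 1 with the exact $\nabla V(\tilde\theta)$. The PG error is conditionally centered, with conditional second moment $\mathcal O(1/M)$. It is multiplied by a matrix with second moment $\mathcal O(1+1/(N\sigma^2))=\mathcal O(1)$. ∎

### B.2 The lower bound inequality

**Three laws.** Under $P_0$, draw a state $j$ uniformly from $\{1,\dots,5\}$ and an independent uniform sign $x$. The reward $R$ is defined as follows:

- If $j\le3$, then $R=1$.
- If $j=4$, then $R=0$ when $x=-1$, and $R$ is a fresh uniform sign when $x=1$.
- If $j=5$, then $R=x$.

Set $u=xe_j$ and $\phi=Ru$. Until the proof of Theorem 6.5 we discard the fifth coordinate, so that $u,\phi\in\mathbb R^4$. Then $\mathbb E_0u=\mathbb E_0\phi=0$ and $\mathbb E_0[u\phi^T]=\frac15\operatorname{diag}(1,1,1,0)$.

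Fix $\omega\in[1/N,1/\sqrt N]$ and put
$$r=\frac1{N\omega}\in[N^{-1/2},1],\qquad \delta=\omega^2\sqrt N,\qquad \lambda=\tfrac12\ln\cosh\omega\in\Big[\frac{\omega^2}5,\frac{\omega^2}4\Big].$$
With superscripts denoting coordinates, define
$$\frac{dP_\pm}{dP_0}=\gamma^{-1}\exp\big(\pm\omega\phi^{(4)}-\lambda u^{(4)}\big),\qquad \gamma=\frac{4+e^\lambda}5.$$
In state 4, the two signs receive average weights $e^{-\lambda}\cosh\omega$ and $e^\lambda$, which are equal. So $P_\pm$ are probability laws under which $x$ is still uniform in every state, and $\mathbb E_\pm u=0$. Moreover $|dP_\pm/dP_0-1|\le C\omega$ and $\gamma^N\le e^{N\lambda}\le2$.

To cover meta-RL as well, we allow a $4\times4$ matrix $A=A(j,x,R)$ with $|A|\le10$ such that
$$H:=\mathbb E_0[A+u\phi^T]=m\operatorname{diag}(1,1,1,0),\qquad m\in\{1/5,1\}.$$
The additive objective is the case $A=0$, $m=1/5$. Write $J_s$ for (1) under $P_s$, where $s\in\{0,+,-\}$.

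**Test functions.** For $t\in\mathbb R^3$ and $y\in\mathbb R$, let
$$\ell(t)=\frac1{1+|t|^2},\qquad \alpha(t)=\ell(t)\,(t_1,t_2,t_3,1),\qquad k_0(y)=\frac1{\cosh y},\qquad k_\pm(y)=\frac{e^{\mp y}}{2\cosh y}.$$
Writing $\alpha'$ for the Jacobian, we have
$$|\alpha|^2=\ell,\qquad |\alpha'|\le C\ell,\qquad \sum_{n\le3}\partial_n\alpha_n=3\ell-2|t|^2\ell^2\ge\ell.\tag{7}$$
For $n\le4$, define $f_{n,s}(z)=r\,\alpha_n(t)k_s(y)$, where $(t,y)=z/r$. Both $\nabla f_{n,s}$ and $f_{n,s}-z^T\nabla f_{n,s}$ are bounded.

**Lemma B.1.** Let $(Z,w,W)$ be a function of $N$ samples $(j,x,R)$ and a seed, and let $\Delta=W+wZ^T-H$. Suppose that for all $s$ and $n$,
$$\mathbb E_s\big[|w|^2+|\Delta|^2\big]\le\nu,\qquad |\mathbb E_s\hat J(f_{n,s})-J_s(f_{n,s})|\le\beta.\tag{8}$$
Then
$$\omega\le C\big(\beta+\delta+\delta\sqrt\nu+\nu\big).$$
If $Z=\bar\phi_N$, the last term $\nu$ can be omitted.

**Proof.** We combine the three laws into a penalty on the distance between the query and the sample average. The true gradient assigns this penalty a value of about $-\omega$. An estimate with nearly constant weights cannot assign it much less than zero.

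*Step 1: combining the laws.* Let $\bar\zeta=(\bar t,\bar y)=\bar\phi_N/r$ and $\kappa=e^{-\lambda S^{(4)}}$. The likelihood ratio of the $N$ samples under $P_\pm$ is $\gamma^{-N}\kappa e^{\pm\bar y}$. Define the random function
$$\Phi(y)=\kappa e^{\bar y}k_+(y)+\kappa e^{-\bar y}k_-(y)-k_0(y)=G(y)+(\kappa-1)k_0(y),$$
where
$$G(y)=\kappa\,\frac{\cosh(y-\bar y)-1}{\cosh y}\ge0.$$
Let $F(t,y)=\alpha(t)\Phi(y)$, with Jacobian $F'$, and let $\zeta=Z/r$.

Take coordinate $n$ of $\mathbb E_s\hat J(f_{n,s})-J_s(f_{n,s})$. Multiply it by $\gamma^N$ for $s=\pm$ and by $-1$ for $s=0$, and sum over $n$ and $s$. Changing measure to $P_0$ gives
$$|\mathcal E-\mathcal T|\le20\beta,\tag{9}$$
where
$$\mathcal E=\mathbb E_0\big[r\,w^TF(\zeta)+\langle W,F'(\zeta)\rangle\big],\qquad 
\mathcal T=\mathbb E_0\big[r\,S^TF(\bar\zeta)+\langle\bar A_N,F'(\bar\zeta)\rangle\big].$$
Since $|\lambda S^{(4)}|\le N\lambda\le1/4$, we also have
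$$\mathbb E_0(\kappa-1)^2\le4\lambda^2N\le\delta^2,\qquad S^{(4)}(\kappa-1)\le-\tfrac\lambda2\big(S^{(4)}\big)^2.\tag{10}$$

*Step 2: the target is negative.* Both $G$ and $G'$ vanish at $\bar y$, so only $(\kappa-1)\alpha k_0$ contributes to $\mathcal T$. By (10), the term with $\bar A_N$ is at most $C\delta$.

For $n\le3$ we have $\phi^{(n)}=u^{(n)}$, and hence $r|S^{(n)}\alpha_n(\bar t)|\le(S^{(n)})^2/N$. This has bounded second moment, so these three coordinates contribute at most $C\delta$ by Cauchy–Schwarz.

By (10), the fourth coordinate contributes at most
$$-\frac{r\lambda}2\,\mathbb E_0\big[(S^{(4)})^2\,\ell(\bar t)\,k_0(\bar y)\big].$$
The variable $S^{(4)}/\sqrt N$ has second moment $1/5$ and fourth moment at most 1. By the Paley–Zygmund inequality, $(S^{(4)})^2\ge N/10$ with probability at least $1/100$. Since $\mathbb E_0|\bar\zeta|^2\le1/(Nr^2)\le1$, the event $|\bar\zeta|>20$ has probability at most $1/400$. The expectation above is therefore at least $cN$. As $r\lambda N\ge\omega/5$,
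$$\mathcal T\le-c\omega+C\delta.\tag{11}$$

*Step 3: the estimate is almost nonnegative.* Substituting $W=H+\Delta-rw\zeta^T$, the integrand of $\mathcal E$ becomes
$$\langle H,F'\rangle+\langle\Delta,F'\rangle+r\,w^T(F-F'\zeta),\tag{12}$$
evaluated at $\zeta=(t,y)$. This is linear in $F$, so we treat the two parts of $\Phi$ separately. Put $\Xi=(|w|^2+|\Delta|^2)^{1/2}$.

For the field $\alpha k_0$, the value, the Jacobian and the Jacobian applied to $\zeta$ are all bounded. So $(\kappa-1)\alpha k_0$ contributes at most $C|\kappa-1|(1+\Xi)$ to (12) in absolute value. The expectation of this is at most $C\delta(1+\sqrt\nu)$.

For the field $\alpha G$, put $\Gamma=\kappa e^{|\bar y|}$, so that $G\le\Gamma$. Write $G=\kappa q^2$ with $q(y)=\sqrt2\,\sinh\frac{y-\bar y}2\big/\sqrt{\cosh y}$. Then
$$0\le q'(y)=\frac{\cosh\frac{y+\bar y}2}{\sqrt2\,(\cosh y)^{3/2}}\le\frac{e^{|\bar y|/2}}{\sqrt2\,\cosh y}.$$
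Thus $|G'|\le\sqrt{2\Gamma G}/\cosh y$, and $G+(1+|y|)|G'|\le C\sqrt{\Gamma G}$.

By (7) and $|t|\ell\le\sqrt\ell$, the value of $\alpha G$, its Jacobian and its Jacobian applied to $\zeta$ all have norm at most $C\sqrt{\Gamma\ell G}$. By (7) again, $\langle H,(\alpha G)'\rangle\ge m\ell G$. So $\alpha G$ contributes to (12) at least
$$m\ell G-C\,\Xi\sqrt{\Gamma\ell G}\ \ge\ -C\,\Gamma\,\Xi^2.$$
Changing measure back gives $\mathbb E_0[\Gamma\Xi^2]\le\gamma^N(\mathbb E_+\Xi^2+\mathbb E_-\Xi^2)\le4\nu$. Hence
$$\mathcal E\ge-C(\delta+\delta\sqrt\nu+\nu).\tag{13}$$
If $Z=\bar\phi_N$, then $\alpha G$ contributes nothing and the term $\nu$ is absent. Combining (9), (11) and (13) proves the lemma. ∎

### B.3 Proofs of the lower bounds

**Proof of Theorems 3.3 and 6.3.** Pad the samples above with zeros, use functions of the first four coordinates, and keep the first four coordinates of the output. This reduces the lower bounds to $h=D=4$.

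Suppose the bias is at most $b$ and the variance at most $v$, under the three laws and for all smooth $f\in\mathcal F_\rho$. For Theorems 3.3 and 6.3(b) we may assume $b\le1/N\le v$.

We verify (8). The estimate returns $w$ on the constant function 1, and the columns of $W+wZ^T$ on the coordinate functions. The corresponding targets are zero and the columns of $\mathbb E_s[A+u\phi^T]=H+\mathcal O(\omega)$. So we can take $\nu=C(v+b^2+\omega^2)\le Cv$.

The first three derivatives of $f_{n,s}$ are bounded by $C$, $C/r$ and $C/r^2$. Hence $c\min\{r,\rho r^2\}f_{n,s}\in\mathcal F_\rho$, and we can take $\beta=Cb/\min\{r,\rho r^2\}$. Lemma B.1 now gives an absolute $C_1\ge1$ with
$$\omega\le C_1\Big[\frac b{\min\{r,\rho r^2\}}+\omega^2\sqrt N\,(1+\sqrt v)+v\Big].\tag{14}$$

*Theorem 3.3.* For an unperturbed estimate the last term of (14) is absent. Take $\omega=1/N$, so that $r=1$. If $b\le1/(2C_1N)$, then $1+\sqrt v\ge\sqrt N/(2C_1)$, and $v\ge cN$ for $N\ge N_0$.

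*Theorem 6.3(b).* Let $v\le1/(32C_1^2\sqrt N)$ and take $\omega=4C_1v$, which lies in $[1/N,1/\sqrt N]$. The last two terms of (14) each contribute at most $\omega/4$. Hence
$$b\ge\frac{\omega\min\{r,\rho r^2\}}{2C_1}=\frac1{2C_1}\min\Big\{\frac1N,\frac{\rho}{4C_1N^2v}\Big\}.$$
For the upper bound, take the better of LSF and RLSF with $\sigma^2=1/(Nv)$. By Proposition 4.1, the latter has variance at most $6/N+v/2\le v$ and bias at most $3\rho/(2N^2v)$.

*Theorem 6.3(a).* By (2), the zero estimate has bias at most 1. For the lower bound, let $u=xe_1$ and $\phi=Ru$, where $x$ is a uniform sign and $R$ is an independent sign with mean $\vartheta\in[-1/2,1/2]$. For $f(z)=z^{(1)}$ the target is $\vartheta e_1$. The Fisher information is at most $4N/3$. By the Cramér–Rao inequality, the first coordinate of $\mathbb E\hat J(f)$ has derivative in $\vartheta$ at most $\sqrt{4Nv/3}\le1/2$. Integrating over $\vartheta$ gives $1-2b\le1/2$.

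*Theorem 6.3(c).* This is Theorem 4.2. ∎

**Proof of Proposition 6.4.** Reduce to four dimensions as above. We build a linear estimate satisfying (8) by smoothing the given one over affine functions.

For $p=(p_0,p_1)\in\mathbb R\times\mathbb R^4$, let $l_p(z)=p_0+p_1^Tz$. Fix a smooth probability density $\varphi$ supported in $|p|<1/2$, and define
$$[\,w,\ \widetilde W\,]=-\int\hat J(l_p)\,\nabla\varphi(p)^Tdp,\qquad W=\widetilde W-wZ^T.$$
Under $P_s$, the estimate $\hat J(l_p)$ has mean $\mathbb E_s[u\phi^T]p_1$ and variance at most $v$. Integrating by parts, $[w,\widetilde W]$ has mean $[0,\mathbb E_s[u\phi^T]]$. By Cauchy–Schwarz, its variance is at most $Cv$. So the first condition in (8) holds with $\nu=C(v+\omega^2)$.

Let $f=f_{n,s}$ and $d=(f(Z)-Z^T\nabla f(Z),\nabla f(Z))$, which is bounded. The functions $l_p+\epsilon f$ and $l_{p+\epsilon d}$ have the same value and gradient at $Z$. Therefore
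$$\int\hat J(l_p+\epsilon f)\,\varphi(p)\,dp=\int\hat J(l_p)\,\varphi(p-\epsilon d)\,dp.$$
For small $\epsilon$ we have $l_p+\epsilon f\in\mathcal F_\rho$, so the mean of the left side is affine in $\epsilon$ with slope $J_s(f)$. The derivative of the right side at $\epsilon=0$ is $wf(Z)+W\nabla f(Z)$. Its difference quotients are dominated by a multiple of the integrable variable $\int_{|p|\le1}|\hat J(l_p)|\,dp$. So the second condition in (8) holds with $\beta=0$.

After replacing $v$ by $\max\{v,1/N\}$, we obtain (14) with $b=0$. The choice $\omega=4C_1v$ then gives a contradiction if $v\le c/\sqrt N$. ∎

**Proof of Theorem 6.5.** We realize $P_s$ as an MDP at $\theta=0$, now keeping all five coordinates. The initial state moves to state $j$, the agent picks $x=\pm1$, and the process moves to a final state that pays return $R$. The transition probabilities are those of $P_s$. The policy is
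$$\pi_\theta(x\mid j)=\tfrac12\big(1+x\,g_j(\theta)\big).$$
The functions $g_j$ are fixed, smooth, compactly supported and bounded by $1/2$. Near the origin they equal
$$g_j(\theta)=\theta^{(j)}\quad(j\le4),\qquad g_5(\theta)=\theta^{(5)}-\tfrac52\big(\theta^{(4)}\big)^2.$$

At $\theta=0$ the score is $u=xe_j$, and $\nabla^2\log\pi_\theta=x\nabla^2g_j-uu^T$. With $\eta=1$,
$$A+u\phi^T=I-5\cdot\mathbf 1\{j=5\}\,e_4e_4^T.$$
The upper left $4\times4$ block of $A$ thus meets the conditions of Sec B.2 with $m=1$.

Let $\chi:\mathbb R^5\to[0,1]$ be a fixed smooth function that equals 1 within distance $1/20$ of $e_5/5$ and vanishes beyond distance $1/10$. For each smooth $f\in\mathcal F_1$ of the first four coordinates, form a new problem by replacing $g_5$ with $g_5+\chi f/8$. Our class consists of all these problems, for all $\omega\in(0,1]$ and all $s$. Action probabilities stay at least $1/8$, and Assumption 6.1 holds with absolute constants.

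The replacement leaves the policy unchanged near the origin, so the inner data and $(\tilde\theta,w,W)$ are unchanged. It adds $\chi f/(40\gamma)$ to the value function.

Replace $\hat V$ and $\hat\nabla V$ by their conditional means. This preserves the bias and does not increase the variance. Subtract the estimate for the problem with $f=0$ from the estimate for the problem with $f$, and multiply by $40\gamma$. With $Z=\tilde\theta$, the result is
$$\big(\chi(Z)w+W\nabla\chi(Z)\big)f(Z)+\chi(Z)W\nabla f(Z).$$
This is a one-query estimate in $f$, unperturbed if the original one is. It has variance at most $Cv$, and its mean is within $Cb$ of $J_s(\chi f)$.

For $\omega\le1/\sqrt N$ we have $\mathbb E_s\phi=e_5/5+\mathcal O(N^{-1/2})$. By Hoeffding's inequality, $\chi=1$ near $\bar\phi_N$ except with probability $Ce^{-cN}$. Hence $|J_s(\chi f)-J_s(f)|\le CNe^{-cN}$.

Keeping the first four coordinates, the proof of Theorems 3.3 and 6.3(b) applies with $\rho=1$, bias $C(b+Ne^{-cN})$ and variance $Cv$. The resulting bias thresholds are at least $cN^{-3/2}$, so the exponential term is negligible for $N\ge N_0$. This gives (a) and (b). ∎
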